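# Sharp Scenario Bounds for Distributionally Robust Models with an Unknown Mean and Bounded Covariance

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies the mean and variance ambiguity set of Lei and Mehrotra, in which the mean lies in a box and the covariance about that unknown mean is bounded above. A linear discretization rate, as stated for this set, holds on convex supports but fails in general. For compact connected supports in $\mathbb R^d$ with $d\ge3$, approximating the set within Hausdorff–Kantorovich distance $\varepsilon$ takes $\exp(\Theta(\varepsilon^{-(d-2)}))$ optimally placed scenarios in the worst case. The lower bound is attained on a smooth domain with strictly feasible constraints. For connected planar supports, polynomially many scenarios suffice. For $d\ge5$, an exponential lower bound can persist over an interval of variance levels. If only the optimal value is required, with a Lipschitz objective and an inactive chance constraint, the worst-case number of scenarios is polynomial in $1/\varepsilon$, of degree $(1/2+o(1))d^3$.

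## 1. Introduction

A distributionally robust optimization model is often solved by restricting the distributions in its ambiguity set $\mathcal P$ to finitely many scenarios. Lei and Mehrotra [1] analyze this approach for the model
$$
v^*:=\inf_{x\in\mathcal X}q(x),\qquad q(x):=\max_{\mathbb P\in\mathcal P}\big\{\mathbb E_{\mathbb P}[F(x,\xi)]\ \big|\ \mathbb P(G(x,\xi)\le0)\ge1-\theta\big\}.\tag{1}
$$
For $N$ uniform samples from a support $\Xi\subset\mathbb R^d$, their error bound has order $N^{-1/(2d)}$ up to logarithms. It rests on the assumption that the Hausdorff distance between $\mathcal P$ and its discretization is at most a constant times the covering radius of the samples. Theorem 3 of [1] states that this assumption holds for the mean and variance ambiguity set
$$
\mathcal P=\{\mathbb P\in\mathcal D\mid \mathbb E_{\mathbb P}[\xi]\in B,\ \operatorname{Cov}_{\mathbb P}(\xi)\preceq\Sigma\},\qquad\Sigma:=\gamma_s\Sigma_0.\tag{2}
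$$
Here $\mathcal D$ is the set of distributions on $\Xi$, and $B$ is a box.

The covariance in (2) is taken about the unknown mean, so $\mathcal P$ need not be convex. We determine how many scenarios this can cost, even when they are chosen with full knowledge of the model. The following assumption is used throughout.

**Assumption 1.** (1.1) $\Xi$ is compact and $\|\xi\|\le M$ on $\Xi$. (1.2) $\mu_0$ and $\Sigma_0\succ0$ are the mean and covariance of some $\mathbb P_0\in\mathcal D$, and $\gamma_s>1$. (1.3) $B$ is a compact box containing the ball of radius $r_0>0$ about $\mu_0$. (1.4) In statements about optimal values, $F$ is $\kappa^F$-Lipschitz in $\xi$, $v^*$ is finite, and the chance constraint is inactive ($G\equiv-1$).

Thus $\mathbb P_0$ satisfies every constraint of (2) strictly. The box in [1] is a cube. Our examples use boxes centered at $\mu_0$, which become cubes after the coordinates are rescaled. This changes only constants. Our lower bounds use only discrete distributions, so they are unaffected by the density bound that [1] places on continuous members of $\mathcal P$.

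### 1.1. Literature Review

Liu, Pichler and Xu [2, Theorem 12] proved a Hausdorff bound linear in the covering radius for convex conic moment constraints, under a Slater condition and with Lipschitz moment functions. For such sets, $O(\varepsilon^{-d})$ scenarios give accuracy $\varepsilon$. Liu, Yuan and Zhang [3] and Chen, Sun and Xu [4] treated equality constraints and Wasserstein balls.

These results concern convex ambiguity sets. The set of Delage and Ye [5] is convex because it centers the second moment at a fixed point. Nguyen et al. [6] note that the covariance is quadratic in the distribution, and show that their Gelbrich set is nevertheless convex.

The proof of [1, Theorem 3] applies [2, Theorem 12] to a moment function that contains $\mathbb E_{\mathbb P}[\xi]$. That function depends on $\mathbb P$, so the cited theorem does not apply. We know of no earlier lower bound for (2).

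Three classical ideas are used below. Proposition 4 is the multiscale entropy argument of Kolmogorov and Tikhomirov [7]. Theorem 2 uses the logarithmic bound for dominating sets in tournaments (see [8]). Section 5.2 adapts the idea of Whitney [9] for producing an interval of critical values; see Ferry [10] for distance functions.

### 1.2. Contributions

Let $N(\varepsilon)$ be the least number of scenarios in $\Xi$ that approximate (2) within Hausdorff distance $\varepsilon$.

- For $d\ge3$, we construct a smooth connected support with $\log N(\varepsilon)\ge c\,\varepsilon^{-(d-2)}$ (Theorem 1). For $d\ge2$, uniform sampling can fail to converge at all, which disproves [1, Theorem 3] (Corollary 1).
- We prove the matching upper bound for every connected support, and a polynomial bound for connected supports when $d=2$ (Theorem 2).
- For optimal values under Assumption 1.4, we show that the worst-case exponent is $(1/2+o(1))d^3$ (Theorem 3).
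- For $d\ge5$, we give one connected support with $\log N(\varepsilon)\ge\varepsilon^{-(d-4)+o(1)}$ for every $\gamma_s$ in an interval (Theorem 4).

Proposition 9 recovers a linear rate on convex supports. The main theorem of [1] takes the Hausdorff bound as a hypothesis and is not contradicted by these results.

## 2. Model Approximation and Known Technical Results

For a finite set $S\subset\Xi$, let $\mathcal P_S$ consist of the members of $\mathcal P$ supported on $S$. Let $\hat v_S$ be the value of (1) with $\mathcal P_S$ in place of $\mathcal P$, and let $\beta_S:=\max_{\xi\in\Xi}\operatorname{dist}(\xi,S)$.

### 2.1. Additional Definitions

**Definition 1.** The Kantorovich metric $\rho(\mathbb P,\mathbb Q)$ is the supremum of $|\mathbb E_{\mathbb P}\varphi-\mathbb E_{\mathbb Q}\varphi|$ over 1-Lipschitz functions $\varphi$. Since $\mathcal P_S\subseteq\mathcal P$, the Hausdorff distance is
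$$
\mathrm H(\mathcal P_S,\mathcal P)=\max_{\mathbb P\in\mathcal P}\min_{\mathbb Q\in\mathcal P_S}\rho(\mathbb P,\mathbb Q).
$$
We set $N(\varepsilon):=\min\{|S|\mid \mathrm H(\mathcal P_S,\mathcal P)\le\varepsilon\}$. If $\mathcal P_S$ is empty, then $\mathrm H=\infty$ and $\hat v_S=-\infty$.

Write $\lambda:=\lambda_{\min}(\Sigma)$ and $D:=\binom{d+2}{2}$. A *quadratic* is a real polynomial of degree at most two. The norm of a polynomial is the Euclidean norm of its coefficients. Positive constants $c,C$ may depend on the instance and may change between occurrences. They never depend on $\varepsilon$ or $S$.

### 2.2. Known Results

**Proposition 1** ([11]). *Fix the moments of order at most two. Every extreme point of the set of distributions on $\Xi$ with these moments has at most $D$ atoms.*

**Proposition 2** ([12]). *Let $Z$ be the zero set, within a fixed ball of $\mathbb R^n$, of a nonzero polynomial of degree at most $k$. For $0<r\le1$, the $r$-neighborhood of $Z$ has volume at most $Cr$, where $C$ depends only on $n$, $k$ and the ball. Consequently $Z$ meets $O(r^{-(n-1)})$ cubes of a grid of side $r$.*

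The next statement is a geometric form of the Varshamov–Gilbert bound.

**Proposition 3.** *For each $p\ge1$ there is $c_p\in(0,1]$ with the following property. For every $n\ge1$, a ball of radius $R$ in $\mathbb R^p$ has $2^n$ nonempty finite subsets such that, for any two of them $T\ne T'$, at least one eighth of the points of $T$ are at distance at least $c_pRn^{-1/p}$ from $T'$.*

*Proof.* Choose $16n$ points at mutual distance at least $c_pRn^{-1/p}$ and group them into pairs. By [13, Lemma 2.9], there are $2^n$ binary words of length $8n$ at mutual Hamming distance at least $n$. Let each word select one point from each pair. $\Box$

We also need a standard entropy estimate, which we prove in the required form.

**Proposition 4.** *Let $\varepsilon\le1/2$. Suppose that $Y\subseteq\Xi$ is compact and is covered by $C_0r^{-k}$ balls of radius $r$ for every $r\in[\varepsilon,1]$. Then the distributions on $Y$ can be partitioned into sets of $\rho$-diameter at most $C\varepsilon$. The number of sets is at most $\exp(C\varepsilon^{-k})$ if $k\ge1$, and at most $\varepsilon^{-C}$ if $k=0$. Here $C$ depends only on $C_0,k,M$.*

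*Proof.* Put $r_j=2^j\varepsilon$, and let $L$ be the largest index with $r_L\le1$. For $j\le L$, choose a $2r_j$-net $Y_j\subseteq Y$ with $|Y_j|\le C_0r_j^{-k}$. Let $Y_{L+1}$ be one point of $Y$, and let $\pi_j$ be a nearest-point map onto $Y_j$.

Let $\mathbb P^j$ be the image of $\mathbb P$ under $\pi_j\circ\dots\circ\pi_0$. For a 1-Lipschitz $\varphi$ we have $|\varphi-\varphi\circ\pi_{j+1}|\le Cr_j$ on $Y$, so telescoping gives
$$
\rho(\mathbb P,\mathbb Q)\le4\varepsilon+C\sum_{j=0}^Lr_j\|\mathbb P^j-\mathbb Q^j\|_1.
$$
Partition the probability simplex on $Y_j$ into $(C4^j)^{|Y_j|}$ sets of $\ell_1$-diameter at most $4^{-j}$, and classify $\mathbb P$ by the sets containing $\mathbb P^0,\dots,\mathbb P^L$. For $k\ge1$, the logarithm of the number of classes is at most $C\sum_j(j+1)r_j^{-k}\le C\varepsilon^{-k}$. For $k=0$, partition the simplex on $Y_0$ into sets of diameter $\varepsilon$ instead. $\Box$

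## 3. New Lower Bound Results

In this section we construct supports on which the mean of one coordinate determines which scenarios a feasible distribution may use. Different means, however close, use disjoint sets of scenarios (Proposition 5). Theorem 1 and Corollary 1 follow from this property.

Let $d\ge2$ and $p=d-2$, and write $\xi=(y,z,w)\in\mathbb R\times\mathbb R\times\mathbb R^p$. For a compact set $K\subset[5/4,3/2]\times\mathbb R^p$, put $K_u=\{w\mid(u,w)\in K\}$ and
$$
\Gamma_u=\{(y,z,w)\mid z^2=1+u^2,\ y^2=16+2(z-u),\ w\in K_u\}.
$$
The sets $\Gamma_u$ are pairwise disjoint.

**Proposition 5.** *Fix such a set $K$, a full-dimensional compact box $B'\subset\mathbb R^p$, a $p\times p$ matrix $\Sigma'\succ0$, and $\gamma_s>1$. Set*
$$
B=[-1,1]\times[1,23]\times B',\qquad\Sigma=\operatorname{diag}(15,1,\Sigma'),
$$
*and let $\mu_0$ be the center of $B$. There is a compact connected domain $\Xi$ with $C^\infty$ boundary for which Assumptions 1.1–1.3 and the following statements hold.*

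*(i) If $\nu$ is a distribution on $K_u$ with mean in $B'$ and covariance at most $\Sigma'$, then some $\mathbb P\in\mathcal P$ is supported on $\Gamma_u$, has $\mathbb E_{\mathbb P}z=u$, and has $w$-marginal $\nu$.*

*(ii) If $\mathbb Q\in\mathcal P$ and $u:=\mathbb E_{\mathbb Q}z\le2$, then $\mathbb Q$ is supported on $\Gamma_u$.*

*Proof.* For $u\in[1,2]$, define
$$
\phi_u(z)=\frac{1-(z-u)^2}{u}=2z-u-\frac{z^2-1}{u},\qquad\psi(z)=\max_{1\le u\le2}\phi_u(z).
$$
If $z^2=1+u'^2$ with $u'\in[1,2]$, then
$$
\phi_{u'}(z)=2(z-u'),\qquad\phi_{u'}(z)-\phi_u(z)=(u-u')^2/u.\tag{3}
$$
Hence $\psi(z)=2z-2\sqrt{z^2-1}$ is smooth on $2<z^2<5$. Also $\psi=\phi_2$ on $z^2\ge5$, and $\psi\le1$ everywhere.

Let $Z=\{(\pm\sqrt{1+u^2},w)\mid(u,w)\in K\}$. Since $Z$ is closed, it is the zero set of a smooth function $\chi\ge0$. Use a smooth partition of unity in $z$ to combine the three functions

- $\psi+\chi$ on $\{2<z^2<5\}$,
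- $\phi_2+1$ on $\{z^2>5\}$,
- the constant $2$ on $\{z^2<9\}\setminus\{2.5\le z^2\le3.5\}$.

The result is a smooth function $\Psi(z,w)\ge\psi(z)$, with equality exactly on $Z$. It equals $\phi_2+1$ for $|z|\ge3$. Put
$$
X=\{(y,z,w)\mid y^2\ge16+\Psi(z,w)\}.
$$

The boundary of $X$ is smooth. Indeed, for $|z|\le3$ we have $16+\Psi\ge16+\phi_2\ge4$, so $y\ne0$ on the boundary, and for $|z|\ge3$ we have $\partial_z\Psi\ne0$. The parts of $X$ with $y\ge0$ and $y\le0$ are an epigraph and a hypograph of continuous functions. They meet because $X\supseteq\{z\ge11\}$, so $X$ is connected.

Let $\mathbb P_0$ be uniform on $\mu_0+(\Sigma/\gamma_s)^{1/2}\{-1,1\}^d$. Its atoms have $z\ge11$. These atoms and the sets $\Gamma_u$ form a compact subset of $X$. Intersect $X$ with a large ball whose boundary is transversal to $\partial X$, keep the component containing this compact subset, and round off the edge. This gives $\Xi\subseteq X$.

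For (i), let $z$ take the values $\pm\sqrt{1+u^2}$ with mean $u$, so that $\operatorname{Var}z=1$. Given $z$, let $y$ take the values $\pm\sqrt{16+2(z-u)}$ with conditional mean $1$. This is possible because the square root exceeds $1$. Then $\operatorname{Var}y=15$ and $\operatorname{Cov}(y,z)=0$. Take $w\sim\nu$ independently.

For (ii), the box gives $u\ge1$, and feasibility gives
$$
\mathbb E_{\mathbb Q}y^2\le16,\qquad\mathbb E_{\mathbb Q}\phi_u(z)=(1-\operatorname{Var}_{\mathbb Q}z)/u\ge0.
$$
On $\Xi$ we have $y^2-16\ge\Psi\ge\psi\ge\phi_u$. All three inequalities are therefore equalities $\mathbb Q$-almost surely. The second gives $(z,w)\in Z$, the third and (3) give $z^2=1+u^2$, and the first gives the equation for $y$. $\Box$

We now assign exponentially many different configurations of $w$ to nearby values of $u$.

**Theorem 1.** *For every $d\ge3$ and $\gamma_s>1$, there is an instance of (2), on a compact connected domain with $C^\infty$ boundary, such that*
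$$
N(\varepsilon)\ge\exp\big(c\,\varepsilon^{-(d-2)}\big)
$$
*for all small $\varepsilon$. In particular, for large $N$, every set $S$ of $N$ scenarios has $\mathrm H(\mathcal P_S,\mathcal P)\ge c(\log N)^{-1/(d-2)}$.*

*Proof.* For $k\ge1$, choose a set
$$
U_k\subset\Big[\tfrac54+\tfrac1{8k+4},\ \tfrac54+\tfrac1{8k}\Big],\qquad|U_k|=2^{2^k}.
$$
Its distance from $5/4$ and from every other $U_l$ is at least $c/k^2$. Let $T_u$, $u\in U_k$, be the subsets of the closed unit ball of $\mathbb R^p$ given by Proposition 3 with $n=2^k$. Put $r_k=c_p2^{-k/p}$.

Define $K_u=T_u$ for $u\in\bigcup_kU_k$. Let $K_{5/4}$ be the closed unit ball, and let all other fibers be empty. Then $K$ is compact. Apply Proposition 5 with $B'=[-1,1]^p$ and $\Sigma'=I$. Let $\mathbb P_u$ be the distribution in part (i) whose $w$-marginal is uniform on $T_u$.

Suppose that $\mathrm H(\mathcal P_S,\mathcal P)\le\varepsilon$, with $\varepsilon$ small. Take the largest $k$ with $r_k>8\varepsilon$. Then $2^k\ge c\varepsilon^{-p}$ and $k=O(\log(1/\varepsilon))$.

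For $u\in U_k$, choose $\mathbb Q\in\mathcal P_S$ with $\rho(\mathbb Q,\mathbb P_u)\le\varepsilon$, and put $u'=\mathbb E_{\mathbb Q}z$. Since $|u'-u|\le\varepsilon$, Proposition 5(ii) shows that $\mathbb Q$ is supported on $\Gamma_{u'}$. Thus $K_{u'}\ne\emptyset$, which forces $u'\in U_k$. If $u'\ne u$, the test function $\operatorname{dist}(w,T_{u'})$ gives $\rho(\mathbb Q,\mathbb P_u)\ge r_k/8>\varepsilon$. Hence $u'=u$.

It follows that $S$ meets each of the disjoint sets $\Gamma_u$, $u\in U_k$, so $|S|\ge2^{2^k}$. $\Box$

Random scenarios can do worse, already in the plane.

**Corollary 1.** *For every $d\ge2$ and $\gamma_s>1$, there is an instance on a compact connected domain with $C^\infty$ boundary, with a linear objective, that has the following property. If $S$ consists of the first $N$ points of an i.i.d. uniform sequence in $\Xi$, then with probability 1, for every $N$,*
$$
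\mathrm H(\mathcal P_S,\mathcal P)\ge\tfrac12\qquad\text{and}\qquad v^*-\hat v_S\ge\tfrac12.
$$

*Proof.* Apply Proposition 5 with $K=\{(3/2,0)\}$, $B'=[-1,1]^p$ and $\Sigma'=I$, and take $F=-z$. Some member of $\mathcal P$ has $\mathbb Ez=3/2$. Almost surely, no sample lies in the four-point set $\Gamma_{3/2}$. Every member of $\mathcal P_S$ then has $\mathbb Ez>2$. $\Box$

Since $\beta_S\to0$ almost surely, no bound of the form $\mathrm H\le C\beta_S$ holds for this instance.

## 4. Matching Upper Bounds

The construction above spends two coordinates on forcing the support and leaves $d-2$ free. We now show that no connected support can do more.

For $m\in\mathbb R^d$, define the convex set
$$
\mathcal P^m=\{\mathbb Q\in\mathcal D\mid\mathbb E_{\mathbb Q}\xi\in B,\ \mathbb E_{\mathbb Q}[(\xi-m)(\xi-m)^T]\preceq\Sigma\}\subseteq\mathcal P.
$$
Every $\mathbb P\in\mathcal P$ belongs to $\mathcal P^m$ for $m=\mathbb E_{\mathbb P}\xi$. Proposition 6 discretizes each $\mathcal P^m$ with polynomially many points, so it remains to bound the number of centers $m$ that are needed. Propositions 7 and 8 do this. Put
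$$
a_d:=(d+1)\binom{d+2}{2}-1.
$$

**Proposition 6.** *Suppose that membership in $\mathcal R\subseteq\mathcal D$ depends only on moments of order at most two. For $\varepsilon\le1$, there is a set $S$ of at most $C\varepsilon^{-a_d}$ points such that every member of $\mathcal R$ is within $\varepsilon$ of a convex combination of members of $\mathcal R$ supported on $S$. The constant depends only on $d$ and $M$.*

*Proof.* Distributions with at most $D$ atoms form a Lipschitz image of a bounded set of dimension $dD+D-1=a_d$. Those belonging to $\mathcal R$ therefore have an $\varepsilon/2$-net, chosen among themselves, of size at most $C\varepsilon^{-a_d}$. Let $S$ be the union of the supports in this net.

By Proposition 1 and the Krein–Milman theorem, each $\mathbb P\in\mathcal R$ is within $\varepsilon/2$ of a convex combination of distributions that have at most $D$ atoms and the same moments as $\mathbb P$. Replace each of them by a nearest member of the net. $\Box$

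For $\mathbb P,\mathbb P'\in\mathcal P$, say that $\mathbb P'$ *serves* $\mathbb P$ if $\mathbb P$ is within $\varepsilon$ of $\mathcal P^m$ for $m=\mathbb E_{\mathbb P'}\xi$. Let $\delta(\mathbb P,\mathbb P')$ be the maximum of $|\mathbb E_{\mathbb P}f-\mathbb E_{\mathbb P'}f|$ over quadratics with $\|f\|\le1$.

For a quadratic $f$, let $\operatorname{tr}f$ be the trace of the matrix of its second-degree part. We use two compact sets of quadratics:
$$
\begin{aligned}
\mathcal F&=\Big\{f\text{ convex}\ \Big|\ \operatorname{tr}f=1,\ \|f\|\le C_1,\ f\ge0\text{ on }\Xi,\ \min_{\operatorname{conv}\Xi}f\le-\lambda/2\Big\},\\
\mathcal G&=\{g\mid\operatorname{tr}g=0,\ \|g\|=1\}.
\end{aligned}
$$
The constant $C_1$ is fixed by the next proposition.

**Proposition 7.** *There are constants $C_1,C_2,\zeta_0>0$ such that the following holds for $0<\varepsilon\le M$ and $0<\zeta\le\zeta_0$. If $\mathbb P,\mathbb P'\in\mathcal P$ satisfy $\delta(\mathbb P,\mathbb P')\le\varepsilon\zeta$ and neither serves the other, then*
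$$
\mathbb E_{\mathbb P}\big[|f|+|g|\big]\le C_2\zeta\quad\text{for some }(f,g)\in\mathcal F\times\mathcal G.\tag{4}
$$

*Proof.* Put $s=\varepsilon/(2M)$ and $m=\mathbb E_{\mathbb P'}\xi$. Every distribution $(1-s)\mathbb P+s\mathbb Q$ with $\mathbb Q\in\mathcal D$ is within $\varepsilon$ of $\mathbb P$, so none belongs to $\mathcal P^m$. Their means and second moments about $m$ form a compact convex set disjoint from the closed convex set $B\times\{W\mid W\preceq\Sigma\}$. Strict separation gives
$$
h(\xi)=(\xi-m)^TA(\xi-m)+b^T\xi,\qquad A\succeq0,\quad\operatorname{tr}A+\|b\|=1,
$$
such that
$$
(1-s)\mathbb E_{\mathbb P}h+s\min_\Xi h>\operatorname{tr}(A\Sigma)+\max_{\mu\in B}b^T\mu.
$$
Let $h_0=h-\min_\Xi h$, and let $T$ be the right side minus $\min_\Xi h$. Since $\mathbb P'\in\mathcal P^m$,
$$
(1-s)\mathbb E_{\mathbb P}h_0>T\ge\mathbb E_{\mathbb P'}h_0\ge0.\tag{5}
$$
As $\|h_0\|\le C$, it follows that $T\le\mathbb E_{\mathbb P}h_0\le C\delta(\mathbb P,\mathbb P')/s\le C\zeta$.

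By Assumptions 1.2 and 1.3,
$$
0\le\mathbb E_{\mathbb P_0}h_0\le4M^2\operatorname{tr}A+T-r_0\|b\|.
$$
For small $\zeta_0$, this gives $\operatorname{tr}A\ge r_0/(8M^2+2r_0)$. Moreover, $m\in B$ implies $h_0(m)\le T-\lambda\operatorname{tr}A$. For suitable $C_1$ and $\zeta_0$, the quadratic $f=h_0/\operatorname{tr}A$ therefore belongs to $\mathcal F$ and satisfies $\mathbb E_{\mathbb P}|f|\le C\zeta$.

Interchanging $\mathbb P$ and $\mathbb P'$ gives a second quadratic $f'\in\mathcal F$. By (5) and its counterpart,
$$
\mathbb E_{\mathbb P}f-\mathbb E_{\mathbb P'}f>s\,\mathbb E_{\mathbb P}f,\qquad
\mathbb E_{\mathbb P'}f'-\mathbb E_{\mathbb P}f'>s\,\mathbb E_{\mathbb P'}f'\ge s\,\mathbb E_{\mathbb P}f'.
$$
Adding these inequalities and using $f,f'\ge0$ on $\Xi$, we obtain
$$
\mathbb E_{\mathbb P}[f-f']-\mathbb E_{\mathbb P'}[f-f']>s\,\mathbb E_{\mathbb P}[f+f']\ge s\,\mathbb E_{\mathbb P}|f-f'|.
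$$
In particular $f\ne f'$. The outer inequality is homogeneous in $f-f'$, so we may normalize this difference however small it is. Then $g=(f-f')/\|f-f'\|$ belongs to $\mathcal G$, and $\mathbb E_{\mathbb P}|g|\le\varepsilon\zeta/s=2M\zeta$. $\Box$

We next show that (4) concentrates $\mathbb P$ near a set of codimension two.

**Proposition 8.** *Let $\Xi$ be connected and $d\ge2$. There are $c_3,C_3>0$ such that, for all $(f,g)\in\mathcal F\times\mathcal G$ and $0<r\le1$, the set*
$$
Y(f,g,r)=\{\xi\in\Xi\mid|f(\xi)|+|g(\xi)|\le c_3r^4\}
$$
*is covered by $C_3r^{-(d-2)}$ balls of radius $r$.*

*Proof.* First, $f$ is irreducible over $\mathbb R$. Otherwise convexity would make the linear parts of its two factors parallel. Then $\{f<0\}$ would be an open slab that meets $\operatorname{conv}\Xi$ and misses $\Xi$, contrary to connectedness.

Convexity also gives $\|\nabla f\|\ge\lambda/(4M)$ on $\Xi$. Let $A$ be the matrix of the second-degree part of $f$. Choose orthonormal coordinates in which a top unit eigenvector of $A$ is $d^{-1/2}(1,\dots,1)$. Every diagonal entry of $A$ is then at least $d^{-2}$. At each point of $\Xi$, some partial derivative of $f$ has absolute value at least $c_4:=\lambda/(4M\sqrt d)$.

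It therefore suffices to fix one coordinate $z$ and, for small $r$, to cover the part of $Y=Y(f,g,r)$ where $|\partial_zf|\ge c_4$. Denote the other coordinates by $y\in\mathbb R^{d-1}$, and write
$$
f=az^2+f_1(y)z+f_0(y),\qquad a\ge d^{-2}.
$$
Subtract a scalar multiple of $f$ from $g$ to obtain $\tilde g=g_1(y)z+g_0(y)$. This polynomial is nonzero, because $g\ne0$, $\operatorname{tr}g=0$ and $\operatorname{tr}f=1$. Consider the resultant
$$
R(y):=ag_0^2-f_1g_0g_1+f_0g_1^2=g_1^2f-\tilde g\,(ag_1z-ag_0+f_1g_1),\tag{6}
$$
which has degree at most four.

If $R$ were zero, the irreducible polynomial $f$ would divide one of the last two factors in (6). Both have degree at most one in $z$, so that factor would be zero. Either case implies $\tilde g=0$. Thus $R\ne0$. By compactness of the set of admissible $f$, $g$ and coordinate systems, $\|R\|\ge c$ uniformly.

By rescaling and equivalence of norms, $\max|R|\ge c_5r^4$ on every cube of side $r$ that meets $\{\|y\|\le M\}$. On $Y$, (6) gives $|R|\le Cc_3r^4$. Choose $c_3$ so that $Cc_3<c_5$. Every grid cube meeting the projection of $Y$ then contains a zero of $R^2-c_5^2r^8$, and this polynomial is nonzero if $Y\ne\emptyset$. By Proposition 2, there are $O(r^{-(d-2)})$ such cubes.

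Let $y_0$ be the center of one of them. The points to be covered above this cube satisfy $|f(y_0,z)|\le Cr$ and $|\partial_zf(y_0,z)|\ge c_4/2$. Their $z$-coordinates lie in at most two intervals of length $O(r)$, so $O(1)$ balls cover them. $\Box$

**Theorem 2.** *Let $\Xi$ be connected. For all small $\varepsilon$,*
$$
N(\varepsilon)\le\varepsilon^{-C}\quad\text{if }d=2,\qquad N(\varepsilon)\le\exp\big(C\varepsilon^{-(d-2)}\big)\quad\text{if }d\ge3.
$$

*Proof.* Put $\zeta=c_6\varepsilon^5$ with $c_6$ small. Let $\mathcal E$ be the set of $\mathbb P\in\mathcal P$ satisfying (4).

Choose a $\zeta$-net in $\mathcal F\times\mathcal G$ of size at most $\varepsilon^{-C}$. For each $\mathbb P\in\mathcal E$, some pair in this net satisfies $\mathbb E_{\mathbb P}[|f|+|g|]\le C\zeta\le c_3\varepsilon^5$. By Markov's inequality, $\mathbb P$ is within $2M\varepsilon$ of a distribution on $Y(f,g,\varepsilon)$. This set is contained in $Y(f,g,r)$ for every $r\ge\varepsilon$. Propositions 4 and 8 therefore give a $C\varepsilon$-net $\mathcal L_1\subseteq\mathcal E$ of $\mathcal E$ with
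$$
|\mathcal L_1|\le\varepsilon^{-C}\exp\big(C\varepsilon^{-(d-2)}\big).
$$

Next, Proposition 4 with $k=d$ gives a $C\varepsilon$-net $\mathcal M\subseteq\mathcal P\setminus\mathcal E$ of $\mathcal P\setminus\mathcal E$ with $|\mathcal M|\le\exp(C\varepsilon^{-d})$. Partition $\mathcal M$ by moments into at most $\varepsilon^{-C}$ classes of $\delta$-diameter at most $\varepsilon\zeta$.

By Proposition 7, of any two members of a class, one serves the other. Each member also serves itself. Hence every nonempty subset of a class has a member that serves at least half of that subset. Select such a member, remove those it serves, and repeat. Each class is exhausted after $O(\varepsilon^{-d})$ steps. The selected members form a set $\mathcal L_2$ of size at most $\varepsilon^{-C}$.

Every member of $\mathcal P$ is now within $C\varepsilon$ of some $\mathcal P^m$, where $m$ is the mean of a member of $\mathcal L_1\cup\mathcal L_2$. Apply Proposition 6 to each of these sets, and let $S$ be the union of the resulting scenarios. Since each $\mathcal P^m$ is convex and contained in $\mathcal P$,
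$$
\mathrm H(\mathcal P_S,\mathcal P)\le C\varepsilon,\qquad|S|\le\varepsilon^{-C}\exp\big(C\varepsilon^{-(d-2)}\big).
$$
Rescaling $\varepsilon$ completes the proof. $\Box$

Connectedness was used only for irreducibility. For an arbitrary compact support, Propositions 4 and 6 give $N(\varepsilon)\le\exp(C\varepsilon^{-d})$. We do not determine the sharp exponent for disconnected supports.

## 5. Examples

We now consider three further questions: what happens if only the optimal value is needed, whether the variance level must be tuned, and when a linear rate does hold.

### 5.1. Slow Convergence of the Optimal Value

Put $b_d:=(d-3)\big(\binom d2-1\big)$. Both $a_d$ and $b_d$ equal $(1/2+o(1))d^3$ as $d\to\infty$.

**Theorem 3.** *(i) For every compact support and all large $N$, there is a set $S$ of at most $N$ points, independent of $F$, with $0\le v^*-\hat v_S\le C\kappa^FN^{-1/a_d}$.*

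*(ii) For every $d\ge4$ and $\gamma_s>1$, there is an instance with a smooth connected support, compact $\mathcal X$ and jointly Lipschitz $F$, such that $v^*-\hat v_S\ge c|S|^{-1/b_d}$ for every nonempty finite $S\subset\Xi$.*

*Proof.* For (i), apply Proposition 6 to $\mathcal P$. An expectation has the same maximum over $\mathcal P_S$ as over its convex hull.

For (ii), let $p=d-2\ge2$. The restrictions of quadratics to the unit sphere of $\mathbb R^p$ form a space of dimension $k=\binom d2-1$. A member of this space that vanishes on an open part of the sphere is zero. We can therefore choose points $\bar x_1,\dots,\bar x_k$ on the sphere, with positive coordinates, whose evaluation functionals are linearly independent.

Let $\mu'$ and $\Sigma'$ be the mean and covariance of the uniform distribution on these points. They lie in no hyperplane, so $\Sigma'\succ0$. Set $B'=\prod_i[0,\mu_i']$. If a distribution on the sphere has mean $\mu\in B'$ and covariance at most $\Sigma'$, taking traces gives $1-\|\mu\|^2\le1-\|\mu'\|^2$. Its mean is then exactly $\mu'$, and its covariance is exactly $\Sigma'$.

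Let $\mathcal X$ be a product of small closed spherical caps about $\bar x_1,\dots,\bar x_k$. Its dimension is $k(p-1)=b_d$. For small enough caps, each $x\in\mathcal X$ determines a unique distribution $\nu_x$ on $\{x_1,\dots,x_k\}$ with mean $\mu'$ and covariance $\Sigma'$, and all its weights are at least $1/(2k)$. We may also assume that $\min_l\|x_i'-x_l\|=\|x_i'-x_i\|$ for all $x,x'\in\mathcal X$.

Choose a continuous surjection $u\mapsto x(u)$ from a Cantor set in $[5/4,3/2]$ onto $\mathcal X$. Apply Proposition 5 with $K_u=\{x_1(u),\dots,x_k(u)\}$ for $u$ in this Cantor set, and define
$$
F(x,\xi)=-\min_l\|w-x_l\|-(z-1.9)_+.
$$
Then $F\le0$, and $F(x(u),\cdot)=0$ on $\Gamma_u$. By Proposition 5(i), $q\equiv0$ and $v^*=0$.

A set $S$ meets at most $|S|$ of the sets $\Gamma_u$. By a volume comparison, some $x\in\mathcal X$ satisfies $\max_l\|x_l-x_l(u)\|\ge c|S|^{-1/b_d}$ for all of those $u$.

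Let $\mathbb Q\in\mathcal P_S$. If $\mathbb E_{\mathbb Q}z>2$, then $\mathbb E_{\mathbb Q}F(x,\xi)\le-0.1$. Otherwise $\mathbb Q$ is supported on one of those $\Gamma_u$, and its $w$-marginal must be $\nu_{x(u)}$. In that case $\mathbb E_{\mathbb Q}F(x,\xi)\le-c|S|^{-1/b_d}/(2k)$. $\Box$

The outer problem in (ii) is nonconvex, as [1] permits. Since $b_d>2d$ for $d\ge5$, no choice of scenarios attains the rate $N^{-1/(2d)}$ on this instance. For $d=10$, the error is at least $cN^{-1/308}$.

### 5.2. An Interval of Variance Levels

The support in Theorem 1 is built for one matrix $\Sigma$. The next example shows that perturbing $\gamma_s$ need not restore a polynomial bound.

**Theorem 4.** *For every $d\ge5$, there are a compact connected $\Xi$ and fixed data $B,\mu_0,\Sigma_0$ such that, for every $\gamma_s\in(1,1+2^{-18}]$ and all small $\varepsilon$,*
$$
\log N(\varepsilon)\ge c\,\big(\varepsilon\log^4(1/\varepsilon)\big)^{-(d-4)}.
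$$

*Proof.* Put $p=d-4$ and $\xi=(y,z,w)\in\mathbb R\times\mathbb R^3\times\mathbb R^p$.

*Step 1: the support.* Let $\mathcal A=\{0,1,2,3\}^3$, and fix a two-to-one map $\sigma:\mathcal A\to\{0,\dots,31\}$. For a sequence $a\in\mathcal A^{\mathbb N}$, define
$$
u(a)=(1,1,1)+\sum_{j\ge1}5^{-j}a_j\in[1,\tfrac74]^3,\qquad\tau(a)=1+2^{-18}\sum_{j\ge1}32^{-j}\sigma(a_j).
$$
If $a$ and $b$ first differ at position $j$, then
$$
\|u(a)-u(b)\|\ge\tfrac14\,5^{-j},\qquad|\tau(a)-\tau(b)|\le2^{-13}32^{-j}\le2^{-9}\|u(a)-u(b)\|^2.\tag{7}
$$

For $i\ge1$, put $J_i=\lceil1.05^i\rceil$. Let $D_i\subset\mathbb R^p$ be the ball with center $(1/(2i),0,\dots,0)$ and radius $1/(16i^2)$. Its distance from the origin and from the other balls is at least $1/(8i^2)$.

Apply Proposition 3 in $D_i$ with $n=6J_i$, and index the subsets by words of length $J_i$ over $\mathcal A$. Their separation parameter is $r_i=c_p(6J_i)^{-1/p}/(16i^2)$. Let $T_i(a)$ be the subset indexed by the first $J_i$ letters of $a$.

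For a large constant $R$, say that $\xi$ has *label* $a$ if $w\in\{0\}\cup\bigcup_iT_i(a)$ and
$$
z_l^2=u_l(a)^2+\tau(a)\ \ (l=1,2,3),\qquad1+26\tau(a)+2\sum_l(z_l-u_l(a))\le y^2\le R^2.\tag{8}
$$
Let $\Xi$ consist of all labeled points together with the shell $\{R\le\|(y,z)\|\le3R,\ \|w\|\le R\}$. It is compact. It is connected because increasing $|y|$ joins each labeled point to the shell.

Set $B=[-1,1]\times[0,2R]^3\times[-1,1]^p$, with center $\mu_0$, and $\Sigma_0=\operatorname{diag}(26,I_{d-1})$. The uniform distribution on $\mu_0+\Sigma_0^{1/2}\{-1,1\}^d$ lies in the shell, and we take it as $\mathbb P_0$.

Suppose that $\tau(a)=\gamma_s$. Define $\mathbb P_a$ as follows.

- The $z_l$ are independent, take the two values in (8), and have means $u_l(a)$.
- Given $z$, $y^2$ equals its lower bound in (8), which exceeds $1$, and $y$ has conditional mean $1$.
- Independently, $w$ is uniform on $T_i(a)$ with probability $1/(i(i+1))$.

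The covariance of $(y,z)$ is $\gamma_s\operatorname{diag}(26,I_3)$, and $\|w\|\le1$. Hence $\mathbb P_a\in\mathcal P$.

*Step 2: concentration of labels.* Suppose that $\mathrm H(\mathcal P_S,\mathcal P)\le\varepsilon$, and fix one label for each labeled point of $S$. Choose $\mathbb Q\in\mathcal P_S$ within $\varepsilon$ of $\mathbb P_a$. Put $m=\mathbb E_{\mathbb Q}z\in[1/2,2]^3$, and let $a'$ minimize $\|u(a')-m\|$. Let $j$ be the first position where $a$ and $a'$ differ, with $j=\infty$ if they agree.

Define $\Lambda=26+\sum_l1/m_l\le32$ and
$$
h(\xi)=y^2-1+\sum_l\frac{(z_l-m_l)^2}{m_l}-\Lambda\tau(a').
$$
Feasibility and (7) give
$$
\mathbb E_{\mathbb Q}h\le\Lambda(\tau(a)-\tau(a'))\le2^{-8}32^{-j}.
$$
At a point with label $b$, we use (8), then (7) and $\|u(b)-u(a')\|\le2\|u(b)-m\|$, to obtain
$$
h\ge\sum_l\frac{(u_l(b)-m_l)^2}{m_l}+\Lambda(\tau(b)-\tau(a'))\ge\tfrac1{16}\|u(b)-u(a')\|^2.
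$$
On the shell, $h\ge1$ if $R$ is large. Markov's inequality and (7) now give, for every $J\ge1$,
$$
\mathbb Q\big(\xi\text{ is unlabeled, or its label differs from }a'\text{ within the first }J\text{ letters}\big)\le25^J32^{-j}.\tag{9}
$$

*Step 3: counting.* Suppose that $j$ is finite. Since $\|u(a)-u(a')\|\le2\varepsilon$, (7) gives $j\ge\log_5(1/(8\varepsilon))$, so $j$ is large. Let $i$ be the least index with $J_i\ge j$. Then $J_i\le1.05j+1$ and $i=O(\log j)$. For $J=J_i$, the right side of (9) is at most $25(0.92)^j$.

Let $T$ consist of the points of $T_i(a)$ at distance at least $r_i$ from $T_i(a')$. It contains at least one eighth of $T_i(a)$. The 1-Lipschitz function $(r_i-\operatorname{dist}(w,T))_+$ vanishes at every point whose label agrees with $a'$ in the first $J_i$ letters. Consequently
$$
\varepsilon\ge r_i\Big(\frac1{8i(i+1)}-25(0.92)^j\Big)\ge c\,j^{-1/p}(\log j)^{-4}.
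$$
Thus $j>J:=\lfloor c'(\varepsilon\log^4(1/\varepsilon))^{-p}\rfloor$ for a constant $c'>0$. This also holds if $j=\infty$.

For this $J$, the right side of (9) is less than $1$. Some point of $S$ therefore has a label beginning with the first $J$ letters of $a$.

Finally, fix a base-32 expansion of $2^{18}(\gamma_s-1)\in(0,1]$. Each digit has two preimages under $\sigma$, so the sequences with $\tau(a)=\gamma_s$ have at least $2^J$ different prefixes of length $J$. Hence $|S|\ge2^J$. $\Box$

### 5.3. Cases with a Linear Rate

The last proposition marks the limits of the examples. Part (i) recovers the linear rate of [1, Theorem 3] for convex supports. Part (ii) shows that the effects on optimal values in Corollary 1 and Theorem 3(ii) require exceptional variance levels, in contrast to the effect on the Hausdorff distance in Theorem 4.

**Proposition 9.** *(i) Suppose that $\Xi$ is star-shaped about $\mu_0$, as holds when $\Xi$ is convex. If $\beta_S\le\alpha:=\min\{r_0,\sqrt\lambda\}$, then $\mathrm H(\mathcal P_S,\mathcal P)\le(1+2M/\alpha)\beta_S$.*

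*(ii) Fix a compact support and all data except $\gamma_s$. For almost every $\gamma_s>1$, $v^*-\hat v_S=O(\beta_S)$ as $\beta_S\to0$.*

*Proof.* For (i), let $\xi\sim\mathbb P\in\mathcal P$ and $s=\beta_S/\alpha$. Round $(1-s)\xi+s\mu_0\in\Xi$ to a nearest point $\xi'$ of $S$. Its mean lies in $B$ because $sr_0\ge\beta_S$. For every unit vector $t$,
$$
\sqrt{\operatorname{Var}(t^T\xi')}\le(1-s)\sqrt{t^T\Sigma t}+\beta_S\le\sqrt{t^T\Sigma t}.
$$
Thus the law of $\xi'$ belongs to $\mathcal P_S$, and $\|\xi'-\xi\|\le2Ms+\beta_S$.

For (ii), take a distribution with mean in $B$, mix it with $\mathbb P_0$ at weight $\beta_S/r_0$, and round to $S$. The mean stays in $B$. The distribution moves by $O(\beta_S)$ in $\rho$, and its covariance changes by $O(\beta_S)$. Therefore
$$
\hat v_S(\gamma_s)\ge v^*(\gamma_s-C\beta_S)-C\kappa^F\beta_S.
$$
The function $v^*(\cdot)$ is nondecreasing, so it has a finite derivative almost everywhere. $\Box$
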